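# RSBN Revisited: Asymptotic Minimaxity by Completing Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the RSBN estimate of Huo and Ni is asymptotically minimax among M-estimates. The setting is linear regression with a fixed number of coefficients and vanishing maximal leverage. The noises are i.i.d. with a density, are centered for the RSBN score (symmetry suffices), and exceed δ in absolute value with probability at most α. Both saddle point inequalities come from a one-line chain, obtained by completing two squares. No variational argument or convexity of Fisher information is needed. Asymptotic normality is proved directly. The conclusion holds over the whole noise class, and so includes the original local statement.

*Key words:* Robust Regression, M-estimate, Minimax Asymptotic Variance, Score Matching

## 1 Introduction

We study linear regression in which the noise density is unknown, apart from a centering and a tail bound $P(|\text{noise}|>\delta)\le\alpha$. For this problem, Huo and Ni proposed *regression with stochastically bounded noises* (RSBN), an M-estimate whose loss is a negative log-cosine with linear tails. Their Theorem 2.2 states that its asymptotic variance is minimax in a neighborhood of a particular density.

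Their argument, like the classical one of Huber (1964), goes through the minimization of Fisher information. Sacks and Ylvisaker (1972) applied Huber's method to location estimation with symmetric noises under the same tail bound. Our contribution is therefore a simpler proof, and we claim no priority for the minimax solution.

We replace the asymptotic variance, which is a ratio, by the expectation of $\phi'-\phi^2$, where $\phi$ is the derivative of the loss. This quantity is familiar from score matching (Cox, 1985; Hyvärinen, 2005; Feng, Kao, Xu, and Samworth, 2024). For RSBN, the integrand takes one value on $(-\delta,\delta)$ and a smaller value outside. The tail bound then controls the variance immediately, for all densities at once.

Section 2 states the theorem, and Section 3 contains its entire proof. Section 4 discusses earlier proofs, the assumptions, and a wider class of competing estimates. Section 5 concludes.

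## 2 Formulation and Main Result

The observations are

$$\mathbf y=A\mathbf x+\varepsilon,$$

where $A=[a_1,\dots,a_n]^T\in\mathbf R^{n\times m}$ is nonrandom with rank $m$, and the $\varepsilon_i$ are i.i.d. with density $f$. Both $m$ and $f$ stay fixed as $n\to\infty$. We write $E_f\,g=\int gf$, and use $|\cdot|$ for the Euclidean norm. Put $z_i=(A^TA)^{-1/2}a_i$. We assume that the maximal leverage vanishes:

$$h:=\max_{i\le n}|z_i|\to0. \tag{2.1}$$

**Condition 2.1 (stochastically bounded noises)** *For given $\delta>0$ and $0<\alpha<1$, the density $f$ belongs to the class*

$$\mathcal F=\{f:\ P_f(|\varepsilon_1|>\delta)\le\alpha\}.$$

An M-estimate with loss $\ell$ is a measurable choice of

$$\hat{\mathbf x}\in\operatorname*{argmin}_{\mathbf w\in\mathbf R^m}\ \sum_{i=1}^n\ell(y_i-a_i^T\mathbf w). \tag{2.2}$$

As in Huo and Ni, M-estimates are compared through the *asymptotic variance* of $\phi=\ell'$,

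$$V(\phi,f)=\frac{E_f\,\phi^2}{(E_f\,\phi')^2}.$$

We allow $\phi$ to be any locally absolutely continuous function, monotone or not, and call it a *score*. We set $V=\infty$ unless $\phi^2$ and $\phi'$ are integrable under $f$ and $E_f\,\phi'\ne0$.

To define RSBN, let $\lambda\in(0,\pi/2)$ solve

$$\alpha=\frac{\cos^2\lambda}{1+\lambda\tan\lambda}. \tag{2.3}$$

The right side is continuous and decreases strictly from 1 to 0, so there is exactly one solution. It is the parameter $\lambda_1$ of Huo and Ni. With $k=\lambda/\delta$, the RSBN loss is

$$\rho(t)=\begin{cases}-\log\cos kt,&|t|\le\delta,\\ -\log\cos\lambda+k(|t|-\delta)\tan\lambda,&|t|>\delta.\end{cases}$$

Its score $\psi=\rho'$ equals $k\tan kt$ on $[-\delta,\delta]$ and $\operatorname{sign}(t)\,k\tan\lambda$ outside. Thus $\psi$ is odd, bounded, nondecreasing and Lipschitz. Let $f_0$ be the symmetric density proportional to $e^{-2\rho}$.

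**Theorem 2.2**

*(a) Assume (2.1). If $f\in\mathcal F$ and $E_f\,\psi=0$ (for example, if $f\in\mathcal F$ is symmetric), then the RSBN estimate satisfies*

$$(A^TA)^{1/2}(\hat{\mathbf x}-\mathbf x)\Rightarrow N\big(0,V(\psi,f)\,\mathbf I_m\big).$$

*(b) The density $f_0$ belongs to $\mathcal F$. For every $f\in\mathcal F$ and every score $\phi$,*

$$V(\psi,f)\le v^*\le V(\phi,f_0),\qquad v^*=\frac{\delta^2}{4\lambda^2}\Big(1+\frac{\cot\lambda}{\lambda}\Big). \tag{2.4}$$

*Hence RSBN is minimax over every class $\mathcal G$ with $f_0\in\mathcal G\subset\mathcal F$:*

$$\sup_{f\in\mathcal G}V(\psi,f)=\min_\phi\,\sup_{f\in\mathcal G}V(\phi,f)=v^*.$$

When $\mathcal G$ is a neighborhood of $f_0$, this is the theorem of Huo and Ni. When $\mathcal G$ is the whole class, it is the global statement that their Section 7.5 leaves unproved. The centering and the leverage condition are already part of their setting; see Section 4.2.

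## 3 Proof of Asymptotic Minimaxity

The proof has four steps.

- Asymptotic normality (Section 3.1): we linearize the gradient of the objective in (2.2), which gives part (a).
- Best score (Section 3.2): under $f_0$, the score $\psi$ maximizes the mean of $\phi'-\phi^2$.
- Worst density (Section 3.3): over $\mathcal F$, the density $f_0$ minimizes the mean of $\psi'-\psi^2$.
- Saddle point (Section 3.4): the last two facts give part (b).

### 3.1 Asymptotic Normality

Let $\ell$ be a convex loss whose derivative $\phi$ is $K$-Lipschitz. Suppose that $E_f\,\phi=0$, $E_f\,\phi^2<\infty$ and $b:=E_f\,\phi'>0$. The vector $\hat u=(A^TA)^{1/2}(\hat{\mathbf x}-\mathbf x)$ minimizes the convex function

$$L(u)=\sum_i\ell(\varepsilon_i-z_i^Tu).$$

Note that $\sum_iz_iz_i^T=\mathbf I_m$, and so $\sum_i|z_i|^2=m$.

(1) *The gradient at zero.* Let $S=\sum_i\phi(\varepsilon_i)z_i$. Its Lindeberg sum at level $\eta>0$ is at most $mE_f[\phi^2\,\mathbf 1\{h|\phi|>\eta\}]$, which tends to 0. By the central limit theorem, $S\Rightarrow N(0,(E_f\,\phi^2)\mathbf I_m)$.

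(2) *The gradient on a large ball.* The function $\phi$ is differentiable at almost every point $e$. At such a point,

$$\omega_r(e):=\sup_{0<|t|\le r}\Big|\frac{\phi(e+t)-\phi(e)}t-\phi'(e)\Big|$$

is at most $K$ and tends to 0 as $r\to0$. Dominated convergence gives $E_f\,\omega_r\to0$.

If $|u|\le R:=h^{-1/2}$, then $|z_i^Tu|\le\sqrt h$ for all $i$. Expanding each term of $\nabla L(u)=-\sum_i\phi(\varepsilon_i-z_i^Tu)z_i$, we get, almost surely and for all such $u$,

$$|\nabla L(u)+S-bu|\le\Delta|u|, \tag{3.1}$$

where

$$\Delta=\Big\|\sum_i(\phi'(\varepsilon_i)-b)z_iz_i^T\Big\|_F+\sum_i|z_i|^2\omega_{\sqrt h}(\varepsilon_i)$$

and $\|\cdot\|_F$ is the Frobenius norm. By independence, the first term has second moment at most $K^2\sum_i|z_i|^4\le K^2mh^2$. The second term has mean $mE_f\,\omega_{\sqrt h}$. Hence $\Delta\to0$ in probability.

(3) *The minimizer.* With probability tending to one, $\Delta\le b/2$ and $|S|<bR/2$. On this event, (3.1) gives

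$$u^T\nabla L(u)\ge bR^2/2-|S|R>0\qquad\text{for }|u|=R.$$

By convexity, $L$ increases strictly along each ray beyond this sphere. So minimizers exist, and all of them lie in the ball. Since $\nabla L(\hat u)=0$, (3.1) gives $|b\hat u-S|\le\Delta|\hat u|$. This implies first that $|\hat u|\le2|S|/b$, and then that $|b\hat u-S|\le2\Delta|S|/b$, which tends to 0 in probability. With step (1), we have proved the following.

**Lemma 3.1** *Assume (2.1). Let $\ell$ be convex with Lipschitz derivative $\phi$, where $E_f\,\phi=0$, $E_f\,\phi^2<\infty$ and $E_f\,\phi'>0$. Then the estimate (2.2) exists with probability tending to one, and*

$$(A^TA)^{1/2}(\hat{\mathbf x}-\mathbf x)\Rightarrow N\big(0,V(\phi,f)\,\mathbf I_m\big).$$

For $f\in\mathcal F$ we have $E_f\,\psi'\ge k^2(1-\alpha)>0$. Part (a) of Theorem 2.2 follows.

### 3.2 Best Score

For a score $\phi$ with $\phi^2$ and $\phi'$ integrable under $f$, define

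$$Q(\phi,f)=E_f(\phi'-\phi^2).$$

Take $f=f_0$. Since $f_0'=-2\psi f_0$ and $\psi$ is bounded, both $\phi f_0$ and its derivative $(\phi'-2\phi\psi)f_0$ are integrable on $\mathbf R$. The derivative therefore integrates to zero, that is, $E_{f_0}\phi'=2E_{f_0}\phi\psi$. Completing the square,

$$Q(\phi,f_0)=E_{f_0}\psi^2-E_{f_0}(\phi-\psi)^2. \tag{3.2}$$

**Lemma 3.2** *For every score $\phi$ with $\phi^2$ and $\phi'$ integrable under $f_0$, we have $Q(\phi,f_0)\le Q(\psi,f_0)$.*

### 3.3 Worst Density

Because $\tan'=1+\tan^2$, the function $\psi'-\psi^2$ equals $k^2$ for $|t|<\delta$. It equals $-k^2\tan^2\lambda$ for $|t|>\delta$. So for every density $f$,

$$Q(\psi,f)=k^2\Big(1-\frac{P_f(|\varepsilon_1|>\delta)}{\cos^2\lambda}\Big). \tag{3.3}$$

To find the tail probability of $f_0$, integrate $\cos^2kt$ and an exponential:

$$k\int_{|t|\le\delta}e^{-2\rho}=\lambda+\sin^2\lambda\cot\lambda,\qquad k\int_{|t|>\delta}e^{-2\rho}=\cos^2\lambda\cot\lambda.$$

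The sum is $\lambda+\cot\lambda$. The tail probability is thus $\cos^2\lambda/(1+\lambda\tan\lambda)=\alpha$, the largest value allowed in $\mathcal F$. By (3.3), we obtain the following.

**Lemma 3.3** *The density $f_0$ belongs to $\mathcal F$, and $Q(\psi,f_0)\le Q(\psi,f)$ for every $f\in\mathcal F$.*

### 3.4 Saddle Point

If $0<V(\phi,f)<\infty$, completing the square in $c$ gives

$$\max_{c\in\mathbf R}Q(c\phi,f)=\max_{c\in\mathbf R}\big(cE_f\,\phi'-c^2E_f\,\phi^2\big)=\frac1{4V(\phi,f)}. \tag{3.4}$$

Let $f\in\mathcal F$. Then $0<V(\psi,f)<\infty$, since $\psi$ is bounded, vanishes only at 0, and has $E_f\,\psi'>0$. Let $\phi$ be a score. We may assume $V(\phi,f_0)<\infty$, and then $V(\phi,f_0)>0$ because $f_0$ is positive everywhere. By (3.4) and Lemmas 3.2 and 3.3,

$$\boxed{\ \frac1{4V(\phi,f_0)}=\max_cQ(c\phi,f_0)\ \le\ Q(\psi,f_0)\ \le\ Q(\psi,f)\ \le\ \frac1{4V(\psi,f)}.\ } \tag{3.5}$$

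By (3.3) and (2.3),

$$Q(\psi,f_0)=\frac{k^2\lambda\tan\lambda}{1+\lambda\tan\lambda}=\frac1{4v^*}.$$

Taking reciprocals in (3.5) gives (2.4). If $f_0\in\mathcal G\subset\mathcal F$, then (2.4) shows that the worst variance over $\mathcal G$ is at most $v^*$ for $\psi$, and at least $v^*$ for every score. This completes the proof of Theorem 2.2. □

## 4 Discussion

### 4.1 Comparison with Earlier Proofs

The loss $\rho$, the density $f_0$, the relation (2.3) and the value $1/v^*$ all appear in Huo and Ni. They reach them through Lagrange multipliers and a differential equation for a minimizer of Fisher information.

The closest earlier global result is that of Sacks and Ylvisaker (1972). Similar classes, under the name of approximately finite distributions, occur in robust identification (Polyak and Tsypkin, 1980). The method behind these works is Huber's (1964; 1981, Chapter 4), which has three parts:

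1. Show that Fisher information and $1/V(\psi,\cdot)$ are convex along mixtures $(1-t)f_0+tf$.
2. Differentiate at $t=0$, and check the sign of the derivative.
3. Bound the variances of the other scores by an information inequality.

The chain (3.5) replaces this scheme. Up to scaling, the sign check survives as Lemma 3.3, and the integration by parts survives as Lemma 3.2. The mixtures, the convexity lemma and the differentiation are all replaced by setting $c=1$ in (3.4). The density $f$ enters only through one probability, so it need not be smooth or have finite Fisher information.

The individual identities are known. Identity (3.2) underlies score matching (Cox, 1985; Hyvärinen, 2005). Up to sign and scaling, (3.4) is equation (15) of Feng et al. (2024), who use it to optimize a convex loss for a fixed noise density. Here it is used to let the density vary as well. Pairing a best response with a criterion that depends only on the constrained quantity is also the standard pattern in maximum entropy games (Grünwald and Dawid, 2004).

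Asymptotic normality of regression M-estimates is classical (Huber, 1973; Yohai and Maronna, 1979). The short proof of Hjort and Pollard (1993) handles more general losses. It uses a uniform convergence lemma for random convex functions and a lemma on nearby minimizers. Section 3.1 keeps their use of convexity along rays, together with the classical linearization. Neither lemma is needed, because (3.1) is already uniform.

### 4.2 Centering and Leverage

In their Section 3.1, Huo and Ni define the true parameter by the equation $E_f\,\psi=0$, and in their Section 3.4 they take the density to be symmetric. They also assume the Lindeberg condition, which for the sum $S$ forces (2.1).

Neither assumption can be dropped from part (a). Let $m=1$, and let the noise be uniform on $[0,\delta]$. If all $a_i=1$, then part (a), applied to the recentered noise, shows that the estimate converges to $\mathbf x+\delta/2$. Next let the noise be uniform on $[-\delta,\delta]$, with $a_1=1$ and all other $a_i=0$. Then $\hat{\mathbf x}-\mathbf x=\varepsilon_1$ for every $n$, which is not normal. Part (b) uses neither assumption.

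### 4.3 Other Competing Estimates

Theorem 2.2 compares estimates through the formula $V$, which does not apply to every loss. Least absolute deviations is one exception. The lower bound extends to such cases as follows. Call an estimate $T_n$ *equivariant* if $T_n(\mathbf y+A\mathbf w)=T_n(\mathbf y)+\mathbf w$ for all $\mathbf y$ and $\mathbf w$. An M-estimate with any loss has this property when ties are broken equivariantly.

**Proposition 4.1** *Assume (2.1). Suppose that $T_n$ is equivariant, and that $(A^TA)^{1/2}(T_n-\mathbf x)\Rightarrow N(0,\Sigma)$ under the noise density $f_0$. Then $\Sigma-v^*\mathbf I_m$ is positive semidefinite.*

This is a standard consequence of the convolution theorem (Hájek, 1970). It is not used in proving Theorem 2.2. A direct proof is in Appendix A.

## 5 Conclusion

The minimax property of RSBN rests on one feature of its score: $\psi'-\psi^2$ is a decreasing affine function of the indicator in the noise constraint. Two completed squares turn this feature into a saddle point for the asymptotic variance over the whole class. For centered noises and vanishing maximal leverage, one uniform bound on the gradient shows that this is the variance of the estimate's normal limit.

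## A Proof of Proposition 4.1

Let $g=\sqrt{f_0}$, so that $g'=-\psi g$. By (3.2),

$$J:=\int(g')^2=Q(\psi,f_0)=\frac1{4v^*}.$$

Since $\|g(\cdot-t)-g\|_2\le|t|\,\|g'\|_2$, we have $\int g(e)g(e-t)\,de\ge1-Jt^2/2$.

Fix $u\in\mathbf R^m$. Let $p$ and $q$ be the densities of $\mathbf y$ under the coefficients $\mathbf x$ and $\mathbf x+(A^TA)^{-1/2}u$. By (2.1), the factors below are positive for large $n$, and

$$\int\sqrt{pq}\ \ge\ \prod_i\Big(1-\frac J2(z_i^Tu)^2\Big)\ \to\ e^{-J|u|^2/2}.$$

Put $U_n=(A^TA)^{1/2}(T_n-\mathbf x)$. By equivariance, the law of $U_n$ under $q$ is that of $U_n+u$ under $p$. For a bounded continuous function $w$, the Cauchy–Schwarz inequality therefore gives

$$\Big(\int\sqrt{pq}\Big)^2\le E_p\,e^{w(U_n)}\cdot E_p\,e^{-w(U_n+u)}.$$

Fix $s\in\mathbf R^m$, and let $w(v)$ be $s^Tv$ truncated at $\pm M$. Let $n\to\infty$, using weak convergence. Then let $M\to\infty$, using dominated convergence under the normal limit. Taking logarithms yields

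$$-J|u|^2\le s^T\Sigma s-s^Tu.$$

The choice $u=s/(2J)$ gives $s^T\Sigma s\ge|s|^2/(4J)=v^*|s|^2$. □
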